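# Approximate Differential Privacy Is Locally Pure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on a parametric model, the output of any $(\varepsilon,\delta)$-differentially private algorithm is close to one that satisfies exact group privacy at every distance, once $\delta$ is polynomially small. This holds on average over any log-concave prior, and the model need only be Lipschitz in total variation. Packing arguments over such priors therefore apply to approximate differential privacy. In particular, every nondegenerate $D$-dimensional model requires $\Omega(D/\alpha\varepsilon)$ samples to learn to small error $\alpha$. We match this term with a learner whose sample complexity depends only on local covering numbers, with no assumption on VC dimension. We also show that, in the high-privacy regime, approximately private algorithms for nondegenerate models can be made purely private at constant-factor cost, whatever their task.

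## 1 Introduction

What does a learner gain when pure differential privacy (DP) is relaxed to approximate DP? One gain is well understood. Under pure DP, a class of distributions with no finite cover cannot be learned [BKSW19]. Under approximate DP, every learnable class can be [AAB+26].

Aden-Ali, Ashtiani and Kamath [AAK21] isolated this gain for unbounded $d$-dimensional Gaussians. Their learner uses $\delta$ only to find a rough estimate, which it then refines under pure DP. It takes $\tilde O(d^2/\alpha^2+d^2/\alpha\varepsilon+\log(1/\delta)/\varepsilon)$ samples. They conjectured that the middle term is necessary. Their evidence was that it is necessary under pure DP, and that the two notions of privacy cost the same for estimating a mean. The conjecture has since been proved by calculations tailored to the Gaussian family [KMS22, Nar23, PH24].

The reasoning behind the conjecture raises a broader question. *Once a distribution has been roughly located, is $\delta$ of any further use?* Standard tools do not answer it. Lower bounds for pure DP rest on group privacy, and for groups of size $t$, group privacy multiplies $\delta$ by about $e^{\varepsilon t}$. A packing in $D$ dimensions calls for $\varepsilon t\approx D$, so the argument needs $\delta\le e^{-\Omega(D)}$. For larger $\delta$, high-dimensional lower bounds have mostly come from fingerprinting arguments, worked out for one family and one loss at a time.

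### 1.1 Results and Techniques

Our main theorem removes the exponential loss. Consider distributions $P_\theta$ indexed by a convex body in $\mathbb R^D$, with $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|$ for some norm. Let $R$ be the diameter of the body. Write $M_\theta$ for the output law of an algorithm $M$ on $n$ samples from $P_\theta$.

**Theorem 1.1** (Informal version of Theorem 3.3). *For every $(\varepsilon,\delta)$-DP algorithm $M$ and every log-concave prior $\pi$, there are distributions $K_\theta$ such that*
$$K_\theta\le e^{5\varepsilon n\|\theta-\theta'\|}K_{\theta'}\ \text{ for all }\theta,\theta',\qquad\text{and}\qquad \mathbb E_{\theta\sim\pi}\,\mathrm{KL}(M_\theta\,\|\,K_\theta)\le 4DRn\delta .$$

The first property is what pure DP would give, up to the constant $5$. The error is linear in $\delta$ and does not depend on the output space. No loss function appears, and the densities need not be differentiable. Comparing volumes now gives the conjectured bound of [AAK21] for general models.

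**Theorem 1.2** (Informal version of Theorem 4.2). *Suppose a class contains a copy, with constant distortion, of a $D$-dimensional normed ball whose radius is a large enough multiple of $\alpha$. Learning it to error $\alpha$ under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/D$ takes $\Omega(D/\alpha\varepsilon)$ samples.*

The upper bounds of [BKSW19, AAK21] need a locally small cover and a bound on VC dimension. We show that covering numbers suffice, provided that they are also controlled at distances close to $1$.

**Theorem 1.3** (Informal version of Corollary 5.3). *Suppose an $\alpha$-net of a class has at most $(1-r)^{-D/\alpha}$ elements within distance $r$ of any one element, for all $r<1$. Then the class is semi-agnostically learnable to error $O(\alpha)$ under $(\varepsilon,\delta)$-DP with*
$$O\left(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\right)\ \text{ samples.}$$

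For example, both privacy terms are tight up to universal constants for the translates of any log-concave density (Corollary 5.4). This includes uniform distributions on convex bodies, where arguments based on the score function do not apply.

Finally, the distributions $K_\theta$ can be realized by an algorithm.

**Theorem 1.4** (Informal version of Theorem 5.5). *On a model of constant distortion, any $(\varepsilon,\delta)$-DP algorithm with $n\ge1/\varepsilon$ samples and $\delta\ll1/(Dn)$ can be simulated, on average over a log-concave prior, by an $(\varepsilon,0)$-DP algorithm with $O(n+D\varepsilon^2n^2)$ samples.*

The proof of Theorem 1.1 has two steps.

1. **A gradient bound.** For each output $y$, privacy makes the gradient of $\theta\mapsto\log M_\theta(y)$ at most $O(\varepsilon n)$, apart from an excess whose total is linear in $\delta$.
2. **A repair.** Such a function must be replaced by one that is Lipschitz everywhere. Its Lipschitz envelope will not do, because a tiny set can have a huge neighbourhood in high dimension. We take the closest log-Lipschitz density in KL divergence. Its logarithm turns out to be an optimal dual potential for transporting one density to the other. Convexity of entropy along the transport then bounds the divergence by the excess times the diameter.

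#### 1.1.1 Comparison with Known Lower Bounds

Packing bounds [HT10] and the private Fano inequality of [ASZ21] concern pure DP. For approximate DP, the main tools are the private Le Cam and Assouad lemmas [ASZ21] and fingerprinting [BUV14, DSS+15, KLSU19]. Fingerprinting has been extended to exponential families [KMS22] and to models with differentiable densities [CWZ23]. Our gradient bound is a version of the single-sample privacy step in those arguments, without the score function.

Kamath, Mouzakis and Singhal [KMS22] proved that estimating a Gaussian covariance to Frobenius error $\alpha=O(1)$ takes $\Omega(d^2/\alpha\varepsilon)$ samples. Narayanan [Nar23] extended this, up to logarithms, to $\alpha=O(\sqrt d)$ when $\delta\le\varepsilon^2/d^2$. Portella and Harvey [PH24] allow $\delta\le 1/(3n\log(en))$, for mean squared error. Corollary 4.3 gives $\Omega(d^2/\alpha(\varepsilon+d\delta))$ for every $\delta$, at constant success probability. Thus the bound persists up to $\delta=\varepsilon/d$, however large $n$ is.

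#### 1.1.2 Additional Related Work

Approximate DP can be purified by post-processing when $\delta$ is exponentially small in the output dimension [LWMW25]. It can also be purified in the local model [BNS18]. On a single product distribution it has bounded max-information [RRST16]. Our theorem compares different product distributions, which may be almost mutually singular.

Our transport argument uses McCann's displacement convexity [McC97] and the above-tangent inequalities of [OV00, CGH04]. Related Lipschitz approximation results are known on the hypercube [JR13] and in Gaussian space [ABT18].

Estimation by pairwise tests under local entropy conditions is due to Le Cam and Birgé [LeC73, Bir06], and has a private version in [ADH+24]. Our learner combines it with a variant of the score and the GAP-MAX step of [BKSW19]. Theorem 5.5 uses the extension formula of [BCSZ18].

## 2 Preliminaries

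### 2.1 Notation

Logarithms are natural, $a_+=\max(a,0)$, and $c,C$ denote positive universal constants. Given a norm $\|\cdot\|$ on $\mathbb R^D$ with dual $\|\cdot\|_*$, let $\kappa$ be the least number such that
$$\sum_i\|u_i\|_*\le\kappa\max_{\pm}\Big\|\sum_i\pm u_i\Big\|_*\tag{1}$$
for all finite families $(u_i)$. We always have $\kappa\le D$, and $\kappa\le2\sqrt D$ for Euclidean norms (Proposition A.1). A *prior* is log-concave if it has a log-concave Lebesgue density.

### 2.2 Distribution Learning

All classes have densities with respect to a $\sigma$-finite measure on a standard Borel space. An algorithm *learns $\mathcal H$ to error $\alpha$* if, given samples from any $P\in\mathcal H$, it outputs a distribution within total variation distance $\alpha$ of $P$ with probability at least $2/3$.

**Definition 2.1** (Local entropy). An *$\alpha$-net* $\mathcal C$ of $\mathcal H$ is a maximal subset whose pairwise distances are at least $\alpha$. It is a countable $\alpha$-cover. Its *local entropy* is
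$$h(r)=\log\sup_{H\in\mathcal C}\big|\{H'\in\mathcal C:\mathrm{TV}(H,H')\le r\}\big|.$$

In the language of [AAK21], the net is $(e^{h(r)},r)$-locally small.

**Definition 2.2** (Model). A *$D$-dimensional model* consists of a compact convex set $\Theta\subset\mathbb R^D$ with nonempty interior, a norm, and distributions $(P_\theta)_{\theta\in\Theta}$ with $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|$. We write $R$ for the diameter of $\Theta$ in this norm. The model has *distortion* $\Lambda$ if also $\mathrm{TV}(P_\theta,P_{\theta'})\ge\|\theta-\theta'\|/\Lambda$.

### 2.3 Differential Privacy

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in A]\le e^\varepsilon\Pr[M(X')\in A]+\delta$ for all events $A$ and all datasets $X,X'$ of size $n$ that differ in one entry. Throughout, $\varepsilon\le1$ and output spaces are standard Borel. The law of $M(X)$ for $X\sim P_\theta^n$ is denoted $M_\theta$.

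### 2.4 Optimal Transport

We use three standard facts.

**Fact 2.3** (Duality [Vil09, Theorem 5.10]). *Let $\mu,\nu$ be probability measures on a compact set $\Theta\subset\mathbb R^D$, and let $\ell$ be continuous. Some coupling minimizes $\mathbb E\,\ell(x-y)$. There is a continuous $\chi$ such that, for all $(x,y)$ in its support, $y$ minimizes $\ell(x-\cdot)-\chi(\cdot)$ over $\Theta$. When $\ell$ is a norm, the optimal cost $W(\mu,\nu)$ is the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz $\phi$.*

**Fact 2.4** (Alexandrov [Vil09, Theorem 14.25]). *A semiconcave function has a second-order expansion at almost every point. At almost every point its gradient is approximately differentiable, with derivative equal to the Hessian in that expansion.*

**Fact 2.5** (Change of variables [AGS08, Lemma 5.5.3]). *Let $\mu$ have Lebesgue density $u$, and let $T$ be injective and approximately differentiable on a set of full $\mu$-measure. The image of $\mu$ under $T$ is absolutely continuous if and only if $\det\nabla T\ne0$ $\mu$-almost everywhere. In that case its density at $T(x)$ is $u(x)/|\det\nabla T(x)|$.*

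## 3 Purifying Approximate Differential Privacy

### 3.1 From Nearly Lipschitz to Lipschitz

The following lemma is the core of the paper. It holds for every norm, and the dimension does not appear in it.

**Lemma 3.1.** *Let $\pi$ be a log-concave prior on a compact convex set $\Theta\subset\mathbb R^D$ of diameter $R$. Let $f\ge0$ be Lipschitz with $\int f\,d\pi=1$, and let $\lambda\ge0$. There is a function $g>0$ with $\int g\,d\pi=1$ such that $\log g$ is $\lambda$-Lipschitz and*
$$\int f\log\frac fg\,d\pi\le R\int\big(\|\nabla f\|_*-\lambda f\big)_+\,d\pi .$$

*Proof.* By Arzelà–Ascoli, the functions $g$ that are normalized and have $\lambda$-Lipschitz logarithm form a compact set in the uniform norm. They all lie between $e^{-\lambda R}$ and $e^{\lambda R}$. Replacing $f$ by $(f+a)/(1+a)$ does not increase the right-hand side. Letting $a\downarrow0$, we see that it suffices to treat $f$ bounded away from zero. Write $\mathrm{Ent}(u)=\int u\log u\,d\pi$.

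*Step 1: choosing $g$.* Let $\psi$ minimize $\log\int e^\psi d\pi-\int\psi f\,d\pi$ over all $\lambda$-Lipschitz functions. Normalize it so that $g=e^\psi$ has integral $1$. Differentiating along the segment from $\psi$ to any $\lambda$-Lipschitz $\phi$ gives $\int\phi(f-g)\,d\pi\le\int\psi(f-g)\,d\pi$. By Fact 2.3, $\int\psi(f-g)\,d\pi=\lambda W$, where $W=W(f\pi,g\pi)$. Therefore
$$\int f\log\frac fg\,d\pi=\mathrm{Ent}(f)-\mathrm{Ent}(g)-\lambda W.\tag{2}$$

*Step 2: a nearly optimal transport map.* We follow the standard construction [GM96]. Fix $\eta>0$. Mollify the norm and add a small quadratic, obtaining a smooth, strongly convex function $\ell$ with bounded Hessian and $|\ell(v)-\|v\||\le\eta$ on $\Theta-\Theta$. Take an $\ell$-optimal coupling of $f\pi$ and $g\pi$, and take $\chi$ from Fact 2.3.

The function $\varphi(x)=\min_{y\in\Theta}[\ell(x-y)-\chi(y)]$ is semiconcave. For $(x,y)$ in the support of the coupling, $x$ minimizes $\ell(\cdot-y)-\varphi(\cdot)$. So, for almost every $x$,
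$$y=T(x):=x-(\nabla\ell)^{-1}(\nabla\varphi(x)),\qquad \nabla^2\varphi(x)\preceq B:=\nabla^2\ell(x-T(x)).$$
By Fact 2.4, $\nabla T=B^{-1}(B-\nabla^2\varphi)$. This is a positive definite matrix times a positive semidefinite one, so its eigenvalues are real and nonnegative. For $\xi\sim f\pi$, optimality gives
$$\mathbb E\|\xi-T(\xi)\|\le W+2\eta.\tag{3}$$

Each map $T_t(x)=(1-t)x+tT(x)$ is injective on a set of full measure. For $t=1$, this follows by exchanging the roles of $f$ and $g$. For $0<t<1$, suppose $T_t(x)=T_t(x')$, and put $v=x-T(x)$ and $v'=x'-T(x')$. The minimizing property in Fact 2.3 gives
$$\ell(v)+\ell(v')\le\ell(x-T(x'))+\ell(x'-T(x))=\ell\big(tv+(1-t)v'\big)+\ell\big(tv'+(1-t)v\big).$$
Strict convexity forces $v=v'$, and hence $x=x'$.

*Step 3: entropy along the transport.* Let $p$ be the Lebesgue density of $\pi$. By Fact 2.5, $T_t(\xi)$ has a density $f_t$ with respect to $\pi$, with $f_0=f$ and $f_1=g$, and
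$$f_t(T_t(x))=\frac{f(x)\,p(x)}{p(T_t(x))\,\det\big((1-t)I+t\nabla T(x)\big)}.$$
Both factors in the denominator are log-concave in $t$. Taking logarithms and expectations gives $\mathrm{Ent}(f_t)\le(1-t)\mathrm{Ent}(f)+t\,\mathrm{Ent}(g)$. Since KL divergence is nonnegative, we also have $\mathrm{Ent}(f_t)\ge\mathbb E\log f(T_t(\xi))$. Hence
$$\mathrm{Ent}(f)-\mathrm{Ent}(g)\le\mathbb E\,\frac{\log f(\xi)-\log f(T_t(\xi))}t .$$
As $\log f$ is Lipschitz, we may let $t\downarrow0$ by dominated convergence. Using (3),
$$\mathrm{Ent}(f)-\mathrm{Ent}(g)\le\mathbb E\langle\nabla\log f(\xi),\,\xi-T(\xi)\rangle\le\lambda(W+2\eta)+R\,\mathbb E\big(\|\nabla\log f(\xi)\|_*-\lambda\big)_+ .$$
When this is substituted in (2), the terms $\lambda W$ cancel. Let $\eta\downarrow0$. ∎

### 3.2 From Privacy to Gradients

**Lemma 3.2.** *Fix a model and an $(\varepsilon,\delta)$-DP algorithm $M$ with finitely many outputs. The functions $q_y(\theta)=M_\theta(y)$ are Lipschitz, and for almost every $\theta$,*
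$$\sum_y\big(\|\nabla q_y(\theta)\|_*-2n\sinh(\varepsilon)\,q_y(\theta)\big)_+\le4\kappa n\delta .$$

*Proof.* The functions are Lipschitz because $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le n\|\theta-\theta'\|$. Fix an interior point $\theta$ where all of them are differentiable.

Let $u_y(z)$ be the probability of output $y$ on a sample from $P_\theta^n$ in which a uniformly random entry is replaced by $z$. For bounded measurable $u$, put $F_u(\theta')=\int u\,dP_{\theta'}$. Expanding the product measure gives
$$q_y(\theta')-q_y(\theta)=n\big(F_{u_y}(\theta')-F_{u_y}(\theta)\big)+O_n(\|\theta'-\theta\|^2).$$
So $F_{u_y}$ is differentiable at $\theta$, with $n\nabla F_{u_y}(\theta)=\nabla q_y(\theta)$.

Every $F_u$ is Lipschitz with constant $\sup u-\inf u$. Let $L_ru$ be the average of $\nabla F_u$ over the Euclidean ball of small radius $r$ about $\theta$. Then $L_r$ is linear and $\|L_ru\|_*\le\sup u-\inf u$. By the divergence theorem, $L_ru_y\to\nabla F_{u_y}(\theta)$ as $r\downarrow0$.

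Write $u_y=a_y+b_y$, where $a_y$ is $u_y$ clipped to the interval $[e^{-\varepsilon}q_y(\theta),e^\varepsilon q_y(\theta)]$. Then $\|L_ra_y\|_*\le2\sinh(\varepsilon)q_y(\theta)$. For every $z$, privacy gives
$$\sum_y\big(u_y(z)-e^\varepsilon q_y(\theta)\big)_+\le\delta,\qquad\sum_y\big(e^{-\varepsilon}q_y(\theta)-u_y(z)\big)_+\le\delta .$$
Thus $\sum_y|b_y(z)|\le2\delta$. By (1),
$$\sum_y\|L_rb_y\|_*\le\kappa\max_\pm\Big\|L_r\Big(\sum_y\pm b_y\Big)\Big\|_*\le4\kappa\delta .$$
Combine the two bounds, let $r\downarrow0$, and multiply by $n$. ∎

### 3.3 Group Privacy at Every Distance

**Theorem 3.3.** *Fix a model, a log-concave prior $\pi$ on $\Theta$, and an $(\varepsilon,\delta)$-DP algorithm $M$ that uses $n$ samples. There are probability measures $(K_\theta)_{\theta\in\Theta}$ on the output space such that*

1. *$K_\theta(A)\le e^{5\varepsilon n\|\theta-\theta'\|}K_{\theta'}(A)$ for all $\theta,\theta'\in\Theta$ and all events $A$;*
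2. *$\mathbb E_{\theta\sim\pi}\,\mathrm{KL}(M_\theta\,\|\,K_\theta)\le4\kappa Rn\delta$.*

*Proof.* We treat finite output spaces here. The general case follows by a limiting argument in Appendix B.

Let $\lambda=2n\sinh\varepsilon$ and $\bar q_y=\int q_y\,d\pi$. Discard the outputs with $\bar q_y=0$. Apply Lemma 3.1 to each $q_y/\bar q_y$ to obtain $g_y$, and set
$$Z(\theta)=\sum_y\bar q_yg_y(\theta),\qquad K_\theta(y)=\frac{\bar q_yg_y(\theta)}{Z(\theta)}.$$
Both $\log g_y$ and $\log Z$ are $\lambda$-Lipschitz, and $2\lambda\le5\varepsilon n$. This proves the first claim. For the second,
$$\mathbb E\,\mathrm{KL}(M_\theta\|K_\theta)=\sum_y\int q_y\log\frac{q_y}{\bar q_yg_y}\,d\pi+\int\log Z\,d\pi .$$
The sum is at most $4\kappa Rn\delta$ by Lemmas 3.1 and 3.2. The last term is at most $\log\int Z\,d\pi=0$. ∎

## 4 Packing Lower Bounds for Approximate Differential Privacy

### 4.1 Warmup: A Volume Bound

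Consider any task, described by a measurable set $G$ of pairs $(\theta,y)$ in which $y$ is an acceptable answer for $\theta$.

**Corollary 4.1.** *In the setting of Theorem 3.3, suppose $\pi\{\theta:(\theta,y)\in G\}\le e^{-k}$ for every $y$. If $M$ is acceptable with probability at least $2/3$ when $\theta\sim\pi$, then*
$$nR\,(5\varepsilon+4\kappa\delta)\ge\tfrac23k-\log2 .$$

*Proof.* Fix $\theta_0\in\Theta$. Since $K_\theta\le e^{5\varepsilon nR}K_{\theta_0}$, we have
$$\mathbb E\,\mathrm{KL}(M_\theta\|K_{\theta_0})\le4\kappa Rn\delta+5\varepsilon nR.$$
The left side is the divergence of the joint law of $(\theta,M(X))$ from $\pi\otimes K_{\theta_0}$. These two laws give $G$ probability at least $2/3$ and at most $e^{-k}$, respectively. By data processing, their divergence is at least $\frac23k-\log2$. ∎

### 4.2 Learning General Classes

**Theorem 4.2.** *Suppose $\mathcal H$ contains a $D$-dimensional model of distortion $\Lambda$ whose parameter set is a ball of radius $20\Lambda\alpha$ in its norm. Any $(\varepsilon,\delta)$-DP algorithm that learns $\mathcal H$ to error $\alpha$ needs*
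$$n\ge\frac{D}{250\,\Lambda\,\alpha\,(\varepsilon+\kappa\delta)} .$$

*Proof.* Let $\pi$ be uniform on the ball, so $R=40\Lambda\alpha$. The parameters for which a given output is acceptable form a set of diameter at most $2\Lambda\alpha$. This set has $\pi$-measure at most $10^{-D}$. Apply Corollary 4.1, noting that $\frac23D\log10-\log2\ge\frac45D$. ∎

### 4.3 Gaussians and Selection

**Corollary 4.3.** *Let $\alpha\le c\sqrt d$. Suppose an $(\varepsilon,\delta)$-DP algorithm estimates $\Sigma$ to Frobenius error $\alpha$, with probability at least $2/3$, from $n$ samples of $\mathcal N(0,\Sigma)$ whenever $\frac12I\preceq\Sigma\preceq\frac32I$. Then*
$$n=\Omega\left(\frac{d^2}{\alpha(\varepsilon+d\delta)}\right).$$
*For $\alpha\le c$, the same bound holds for learning $d$-dimensional Gaussians to error $\alpha$.*

*Proof.* Let $\Theta$ be the symmetric matrices of operator norm at most $a\le1/2$, and let $P_\theta=\mathcal N(0,I+\theta)$. By [DMR18, Theorem 1.1], $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$ is between $\frac1{100}$ and $\frac32$ times $\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$. So this is a model for the norm $3\|\cdot\|_F$, with $D=d(d+1)/2$, $R\le6a\sqrt d$ and $\kappa\le2d$.

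A standard Gaussian symmetric matrix has expected operator norm $O(\sqrt d)$ and expected Frobenius norm $\Omega(d)$. Its direction is uniform and independent of its Frobenius norm. By Markov's inequality, $\Theta$ therefore contains half of the Frobenius ball of radius $c_0a\sqrt d$, for some universal $c_0>0$.

Set $a=100\alpha/(c_0\sqrt d)$. Under the uniform prior on $\Theta$, each Frobenius ball of radius $\alpha$ has measure at most $2\cdot100^{-D}$. Corollary 4.1 gives the first claim. The model has constant distortion on a Frobenius ball of constant radius, so Theorem 4.2 gives the second. ∎

Theorem 3.3 also transfers arguments that change one coordinate at a time. As an illustration, we rederive the selection lower bound of Steinke and Ullman [SU17].

**Corollary 4.4.** *Let $P_\theta$ be the product of Bernoulli distributions with means $\theta\in[\frac14,\frac34]^d$, with $d$ sufficiently large. Suppose an $(\varepsilon,\delta)$-DP algorithm with $\delta\le c/(nd)$ returns, with probability at least $2/3$, an index $i$ with $\theta_i\ge\max_j\theta_j-\frac15$. Then $n=\Omega(\log(d)/\varepsilon)$.*

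*Proof.* By Pinsker's inequality this is a model for the norm $2\|\cdot\|_2$, and $\kappa R\le2d$. Take the prior with density proportional to $\prod_id^{-\theta_i}$. Then $\Pr[\theta_i\ge\frac12]\le d^{-1/4}$. Also $\Pr[\theta_i\ge0.7]=(1-o(1))d^{-0.45}$, so $\max_j\theta_j\ge0.7$ with probability $1-o(1)$.

By Theorem 3.3 and Pinsker's inequality, an index drawn from $K_\theta$ has $\theta_i\ge\frac12$ with probability at least $\frac12$. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ redrawn from the prior. It has law $\pi$ and is independent of $\theta_i$. Hence
$$\tfrac12\le e^{5\varepsilon n}\sum_i\mathbb E\big[\mathbf 1\{\theta_i\ge\tfrac12\}\,K_{\theta^{(i)}}(i)\big]\le e^{5\varepsilon n}d^{-1/4}.\qquad∎$$

**Remark 4.5** (Sharpness of Theorem 3.3).

(a) *The error term.* In the Bernoulli model with the uniform prior, release each sample with probability $\delta\le1/n$. This is $(0,\delta)$-DP and reveals $\Omega(dn\delta)$ nats about $\theta$. When $\varepsilon=0$, the measure $K_\theta$ cannot depend on $\theta$. So the bound $4\kappa Rn\delta\le8dn\delta$ is attained up to a constant.

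(b) *The prior.* Log-concavity cannot simply be dropped. Consider $\mathcal N(\theta,I)$ with $\theta$ uniform on a maximal $\frac14$-separated subset of the unit ball of $\mathbb R^D$. Theorem 5.2 below, with $\alpha$ and $\rho$ small constants, recovers $\theta$ exactly from $O(D+\log(1/\delta)/\varepsilon)$ samples. For $\varepsilon=1/D$, $\delta=1/D^2$ and large $D$, this violates the conclusion of Corollary 4.1.

(c) *The metric.* The theorem uses $\|\theta-\theta'\|$, which bounds the length of a path inside the model. Pure DP allows the smaller quantity $\mathrm{TV}(P_\theta,P_{\theta'})\le1$. In the Bernoulli model these differ by a factor of order $\sqrt d$, which is the known gap between pure and approximate DP for estimating marginals.

## 5 Learning from Local Covers

### 5.1 A Score for Infinite Nets

Fix $\alpha,\beta\in(0,\frac12]$ and an $\alpha$-net $\mathcal C$ with local entropy $h$. For $\alpha\le\rho<1$, define
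$$S=\sup_{\alpha\le r<1}\frac{h(r)+\log(2/\beta)}{r\log\frac1{1-r}},\qquad E_\rho=\sup_{\alpha\le r\le\rho}\frac{h(r)+\log(2/\beta)}r .$$

For distinct $H,H'\in\mathcal C$, choose a set $A_{HH'}$ with $H'(A_{HH'})-H(A_{HH'})=\mathrm{TV}(H,H')$, taking $A_{H'H}$ to be its complement. For a dataset $X$ of size $n$, let
$$s(X,H)=\sup_{H'\ne H}\Big(|\{i:X_i\in A_{HH'}\}|-nH(A_{HH'})-\tfrac n4\mathrm{TV}(H,H')\Big)_+ ,$$
where an empty supremum is $0$. Changing one sample changes $s$ by at most $1$. Adding the terms for $(H,H')$ and $(H',H)$ shows that, on every dataset,
$$s(X,H)+s(X,H')\ge\tfrac n2\,\mathrm{TV}(H,H').\tag{4}$$

**Lemma 5.1.** *Let $H^*\in\mathcal C$ and $\mathrm{TV}(P,H^*)\le\gamma$, where $\gamma\ge\alpha$. If $n\ge112S$ and $X\sim P^n$, then $s(X,H^*)\le2\gamma n$ with probability at least $1-\beta/2$.*

*Proof.* Couple $X$ with $X^*\sim(H^*)^n$ so that their entries differ independently, each with probability at most $\gamma$. More than $2\gamma n$ entries differ with probability at most $e^{-\gamma n/3}\le\beta/4$. So it suffices to show that $s(X^*,H^*)=0$ with probability at least $1-\beta/4$.

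Take $H'$ at distance $r$ from $H^*$. By Hoeffding's inequality, its term in $s(X^*,H^*)$ is positive with probability at most $e^{-nr^2/8}$. Since $H^*(A_{H^*H'})\le1-r$, this probability is also at most $2^n(1-r)^{nr/4}$. Use the first bound when $\log\frac1{1-r}\le6$, in which case $\log\frac1{1-r}\le7r$. Use the second otherwise. In both cases the probability is at most
$$\exp\Big(-\frac n{56}\,r\log\frac1{1-r}\Big),$$
and it is zero when $r=1$.

List the other elements at distance less than $1$ in order of their distances $r_1\le r_2\le\cdots$. We have $\log j\le h(r_j)$. By the definition of $S$, the $j$th probability is at most $(\beta/2j)^2$. These bounds sum to at most $\beta/4$. ∎

### 5.2 The Learner

> **Algorithm 1.** Given a dataset $X$ and a radius $\rho$, set $L=\rho n/4$. Give each $H\in\mathcal C$ the weight $w_X(H)=\big(e^{\varepsilon(L-s(X,H))/3}-1\big)_+$. Give the failure symbol $\bot$ the weight $e^{h(\rho)}/\delta$. Return an element with probability proportional to its weight.

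**Theorem 5.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Let $P$ be any distribution, and suppose $\mathrm{OPT}=\inf_{H\in\mathcal H}\mathrm{TV}(P,H)$ satisfies $\mathrm{OPT}+2\alpha\le\rho/16$. If*
$$n\ge C\Big(S+\frac{E_\rho}\varepsilon+\frac{\log(1/\delta)}{\rho\varepsilon}\Big),$$
*then with probability at least $1-\beta$ the output is within $17\,\mathrm{OPT}+34\alpha$ of $P$.*

*Proof.* We begin with privacy. Put $k=e^{h(\rho)}$ and $b=e^{\varepsilon/3}$. By (4), the hypotheses of positive weight are pairwise within distance $\rho$, so there are at most $k$ of them. For neighbouring datasets we have $w_X(H)+1\le b(w_{X'}(H)+1)$. Hence, for every set $A$ of outputs,
$$w_X(A)\le b\,w_{X'}(A)+(b-1)k.$$
The total weight $Z_X$ is at least $k/\delta$. Exchanging $X$ and $X'$ above therefore gives $Z_{X'}\le(2b-1)Z_X\le b^2Z_X$. Thus
$$\frac{w_X(A)}{Z_X}\le b^3\,\frac{w_{X'}(A)}{Z_{X'}}+\delta .$$

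For accuracy, let $\gamma=\mathrm{OPT}+2\alpha$ and choose $H^*\in\mathcal C$ within $\gamma$ of $P$. Condition on the event of Lemma 5.1, so that $s(X,H^*)\le2\gamma n\le L/2$. Then $w_X(H^*)\ge e^{\varepsilon\rho n/24}-1$. By our choice of $n$, the symbol $\bot$ has probability at most $\beta/4$.

Now let $H$ have positive weight and distance $r\ge16\gamma$ from $H^*$. Then $r\le\rho$, and (4) gives $s(X,H)-s(X,H^*)\ge nr/4$. So $w_X(H)/w_X(H^*)\le e^{-\varepsilon nr/12}$. Order these hypotheses by distance, as in Lemma 5.1. Since $\varepsilon n\ge24E_\rho$, their total probability is at most $\sum_j(\beta/2j)^2\le\beta/4$. Every other hypothesis of positive weight is within $17\gamma$ of $P$. ∎

**Corollary 5.3.** *Suppose $\alpha\le1/64$ and $h(r)\le\frac D\alpha\log\frac1{1-r}$ for all $r\in[\alpha,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that, for every $P$, has error at most $32\,\mathrm{OPT}+64\alpha$ with probability at least $1-\beta$, using*
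$$O\Big(\frac{D+\log(1/\beta)}{\alpha^2}+\frac{D+\log(1/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\Big)\ \text{ samples.}$$

*Proof.* Take $\rho=\frac12$ and replace $\bot$ by a fixed hypothesis. We have $S\le(D+\log(2/\beta))/\alpha^2$ and $E_\rho\le(2D+\log(2/\beta))/\alpha$. If $\mathrm{OPT}+2\alpha\le1/32$, apply Theorem 5.2. Otherwise the claimed error exceeds $1$. ∎

### 5.3 Matching Bounds

**Corollary 5.4.** *Let $\delta\le\min\{\varepsilon/D,\varepsilon^2/4\}$. Let $n^*$ be the sample complexity of learning $\mathcal H$ to error $\alpha$ under $(\varepsilon,\delta)$-DP.*

*(a) Let $\mathcal H$ consist of all translates of a log-concave density on $\mathbb R^D$. For $\alpha\le1/80$,*
$$c\Big(\frac D{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\Big)\le n^*\le C\Big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\Big).$$

*(b) Let $\theta\mapsto p_\theta\in L^1$ be an injective, continuously differentiable family of densities on an open subset of $\mathbb R^D$, with injective derivative. Let $\mathcal H$ be the image of a compact set with nonempty interior. For all sufficiently small $\alpha$,*
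$$\frac{cD}{\alpha\varepsilon}\le n^*\le C\Big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\Big).$$

*In both cases the bounds agree up to a universal constant when $\varepsilon\le\alpha$.*

*Proof.* In both upper bounds we rescale $\alpha$ by a constant at the end.

(a) Let $P_v$ be the translate of the density $p$ by $v$, and put
$$\omega(v)=-\log\big(1-\mathrm{TV}(P_0,P_v)\big)=-\log\int\min\{p(x),p(x-v)\}\,dx .$$
Marginals of log-concave functions are log-concave, so $\omega$ is convex. It is also even, finite near $0$, and zero at $0$. Hence $\|v\|=\lim_{t\downarrow0}\omega(tv)/t$ is a seminorm with $\|v\|\le\omega(v)$. By the triangle inequality, $\mathrm{TV}(P_0,P_v)\le j\,\omega(v/j)$ for every positive integer $j$. Letting $j\to\infty$ gives
$$1-e^{-\|v\|}\le\mathrm{TV}(P_0,P_v)\le\|v\| .$$
In particular $\|\cdot\|$ is a norm, and its ball of radius $\frac12$ is a model of distortion $2$. Theorem 4.2 and Proposition A.2 give the lower bound. By comparing volumes,
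$$h(r)\le D\log\Big(1+\frac2\alpha\log\frac1{1-r}\Big)\le\frac{2D}\alpha\log\frac1{1-r},$$
so Corollary 5.3 gives the upper bound.

(b) At a point $\theta_0$ of the compact set, use the norm $\|v\|=\frac23\|\partial_vp_{\theta_0}\|_1$. By uniform continuity of the derivative, the family is a model of distortion $2$ on a Euclidean ball about $\theta_0$, whose radius does not depend on $\theta_0$. Theorem 4.2, applied at an interior point, gives the lower bound.

By injectivity and compactness, there is $r_0>0$ such that every member of $\mathcal H$ within distance $r_0$ of $P_{\theta_0}$ has its parameter in this ball. So $h(r)\le D\log(1+4r/\alpha)$ for $r\le r_0$. Finitely many total variation balls of radius $r_0$ cover $\mathcal H$, so $\log|\mathcal C|\le5Dr_0/\alpha$ for small $\alpha$. Thus $h(r)\le5Dr/\alpha$ for all $r\le1$.

The net is finite, so we may use the exponential mechanism with weights $e^{-\varepsilon s(X,H)/3}$, which is $(\varepsilon,0)$-DP. The accuracy argument of Theorem 5.2 applies with no failure symbol and with the sum taken over all distances. ∎

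### 5.4 From Approximate to Pure Algorithms

**Theorem 5.5.** *Fix a $D$-dimensional model of distortion $\Lambda$, a log-concave prior $\pi$, and $\eta\in(0,\frac12]$. Let $M$ be an $(\varepsilon,\delta)$-DP algorithm that uses $n\ge1/\varepsilon$ samples. There is an $(\varepsilon,0)$-DP algorithm $M'$ that uses*
$$n'=O\Big(\Lambda n+\big(D\log(2\Lambda)+\log(1/\eta)\big)(\Lambda\varepsilon n/\eta)^2\Big)$$
*samples and satisfies $\mathbb E_{\theta\sim\pi}\,\mathrm{TV}(M_\theta,M'_\theta)\le\eta+\sqrt{2\kappa Rn\delta}$.*

Here $R\le\Lambda$, since total variation distances are at most $1$. For constant $\Lambda$ and $\eta$, we get $n'=O(n)$ whenever $\varepsilon\le1/\sqrt{Dn}$.

*Proof.* Take $K_\theta$ from Theorem 3.3 and put $\lambda=5\Lambda\varepsilon n$. Then $K_\theta\le e^{\lambda\mathrm{TV}(P_\theta,P_{\theta'})}K_{\theta'}$. Let $\mathcal C$ be an $\alpha$-net of the model with $\alpha=\eta/(40\lambda)$. It is finite, and $h(r)\le D\log(1+2\Lambda r/\alpha)$. Taking $\beta=\eta$, we get $S\le(D\log(1+2\Lambda)+\log(2/\eta))/\alpha^2$. Let $n'=\lceil\max\{112S,20\Lambda n\}\rceil$.

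For $H=P_\theta\in\mathcal C$, let $k_H$ be the density of $K_\theta$ with respect to a fixed member of the family $(K_\theta)$. On a dataset $X$ of size $n'$, the algorithm $M'$ samples from the density proportional to
$$w_X(y)=\min_{H\in\mathcal C}k_H(y)\exp\big(2\lambda s(X,H)/n'\big).$$
Changing one sample changes $w_X$ by a factor of at most $e^{2\lambda/n'}\le e^{\varepsilon/2}$. So $M'$ is $(\varepsilon,0)$-DP.

Fix $\theta$ and choose $H^*\in\mathcal C$ within $\alpha$ of $P_\theta$. By Lemma 5.1, $s(X,H^*)\le2\alpha n'$ with probability at least $1-\eta/2$. On this event, taking $H=H^*$ gives $w_X\le e^{4\lambda\alpha}k_{H^*}$. For any $H$ at distance $r$ from $H^*$, inequality (4) gives
$$k_H\exp\big(2\lambda s(X,H)/n'\big)\ge e^{-\lambda r}k_{H^*}\,e^{\lambda r-4\lambda\alpha}.$$
So $w_X\ge e^{-4\lambda\alpha}k_{H^*}$ as well. The law of $M'(X)$ is therefore within a factor $e^{\pm9\lambda\alpha}$ of $K_\theta$, and so within total variation distance $\eta/2$ of it.

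It follows that $\mathrm{TV}(M'_\theta,K_\theta)\le\eta$. Theorem 3.3, with the inequalities of Pinsker and Jensen, completes the proof. ∎

## 6 Conclusion

On a Lipschitz model with a log-concave prior, approximate DP with polynomially small $\delta$ obeys the same group privacy as pure DP, up to a constant factor and a small average error. This explains why the purely private refinement step in [AAK21] is optimal, and shows that the same holds well beyond Gaussians.

Our algorithms are not computationally efficient, and we have not shown that the term $D/\alpha^2$ is necessary for every class. We do not know whether the second term in Theorem 5.5 can be removed. It also remains open to characterize the sample complexity of arbitrary classes at polynomially small $\delta$. Remark 4.5(b) shows that packing numbers can overestimate it.

## A Standard Inequalities

**Proposition A.1.** *The constant in (1) satisfies $\kappa\le D$. For a Euclidean norm, $\kappa\le\sqrt{\pi D/2}$.*

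*Proof.* Let $m=\max_\pm\|\sum_i\pm u_i\|_*$. Then $\sum_i|\langle u_i,v\rangle|\le m\|v\|$ for every $v$. An Auerbach basis consists of unit vectors $e_1,\dots,e_D$ with $\|u\|_*\le\sum_j|\langle u,e_j\rangle|$ for all $u$. Summing over it gives $\kappa\le D$. In the Euclidean case, take $v$ standard Gaussian and use $\mathbb E|\langle u,v\rangle|=\sqrt{2/\pi}\,\|u\|_*$ and $\mathbb E\|v\|\le\sqrt D$. ∎

**Proposition A.2** (cf. [KV18]). *If $\mathcal H$ has an infinite subset with pairwise distances greater than $2\alpha$, then learning it to error $\alpha$ under $(\varepsilon,\delta)$-DP requires $n\ge\varepsilon^{-1}\log(2\varepsilon/3\delta)$.*

*Proof.* The sets of acceptable outputs for these distributions are disjoint. On a fixed dataset, one of them therefore has arbitrarily small probability $p$. Group privacy gives $\frac23\le e^{\varepsilon n}(p+\delta/\varepsilon)$. Let $p\to0$. ∎

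## B Omitted Proof from Section 3

We extend Theorem 3.3 to standard Borel output spaces. Identify the output space with a Borel subset of $\{0,1\}^{\mathbb N}$. Apply the finite case to the first $j$ bits of the output, obtaining measures $K^{j}_\theta$.

For each cylinder set $A$, the functions $\theta\mapsto K^j_\theta(A)$, defined for all large $j$, are uniformly bounded and uniformly Lipschitz. By a diagonal argument, they converge along one subsequence for all $A$. The limits are consistent, so they define probability measures $K_\theta$ on $\{0,1\}^{\mathbb N}$. The first claim of the theorem holds on the algebra of cylinder sets, and hence on all Borel sets.

For $i\le j$, data processing shows that the second claim holds for the first $i$ bits of $M_\theta$ and $K^j_\theta$. Lower semicontinuity of KL divergence and Fatou's lemma give the same bound for the first $i$ bits of $K_\theta$. These divergences increase to $\mathrm{KL}(M_\theta\|K_\theta)$ as $i\to\infty$, so monotone convergence gives the second claim.

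Finally, map every sequence outside the original output space to one fixed output. This leaves $M_\theta$ unchanged and preserves both claims. ∎
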